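\documentclass[final,10pt,times,authoryear]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{property}[theorem]{Property}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mat}[1]{\mathsf{#1}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Low}{Low}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\td}{trdeg}
\DeclareMathOperator{\df}{def}

\begin{document}
\begin{frontmatter}
\title{Tight bounds on sparse factorizations of quasiseparable matrices over large fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pernet and Storjohann gave two representations for an $n\times n$ quasiseparable matrix of order $s\le n/2$. The first amounts to a product of two sparse matrices and has size $O(sn\log\frac ns)$. The second has size $O(sn)$, but it is a product of three matrices followed by a truncation. We determine what can be achieved without truncation. Over any field that is infinite or has at least $n^{C\log n}$ elements, for an absolute constant $C$, the number of non-zero coefficients needed by a product of $d\geq 2$ matrices is $\Theta(sn\lambda_d(n,s)+dn)$ in the worst case. The constants are independent of $n$, $s$ and $d$. The overhead $\lambda_d(n,s)$ has order $\log\frac ns$ for two factors, $1+\log\log_{2s}n$ for three, $1+\log^*n-\log^*s$ for four or five, and then follows the inverse Ackermann hierarchy. The upper bound holds over every field and comes from the Bruhat representation. The lower bound is proved for generic or random generators. It multiplies the count of parameters by an overhead of the type known for prefix sums, where earlier arguments only give the maximum of the two bounds. For triangular matrices over an infinite field, we also show that the leading constant of the first representation can be lowered from $1$ to $0.842$, and that no product of two matrices lowers it below $1/2$.
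\end{abstract}
\end{frontmatter}

\section{Introduction}

We study how sparse the factors can be when a quasiseparable matrix is written as a product of a given number of matrices.

\begin{definition}
An $n\times n$ matrix $\mat M$ over a field $\K$ is $s$-quasiseparable if the blocks $\mat M_{k+1..n,1..k}$ and $\mat M_{1..k,k+1..n}$ have rank at most $s$ for every $1\le k<n$.
\end{definition}

\begin{definition}
A $d$-factorization of $\mat M$ is an identity $\mat M=\mat F_1\cdots\mat F_d$, with rectangular factors of arbitrary inner dimensions. Its size is the total number of non-zero coefficients in the factors. The least size of a $d$-factorization of $\mat M$ over $\K$ is denoted by $w_d(\mat M)$.
\end{definition}

A $d$-factorization is a layered linear circuit of depth $d$. It applies $\mat M$ to a vector in $d$ sparse matrix-vector products, and its size measures both the storage and the arithmetic cost. Several structured representations have been designed for the quasiseparable matrices of \citet{EG99}. We start from the two proposed by \citet{PS18}.

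\paragraph{The Recursive Rank Revealing representation}
The RRR representation factors the two off-diagonal quadrants and recurses on the diagonal ones. The matrix is thereby a sum of sparse rank one terms, that is, a $2$-factorization. Each triangular part takes $sn\log\frac ns+O(sn)$ coefficients. One may hope to remove the logarithm by another choice of blocks, or by using overlapping terms that partly cancel.

\paragraph{The Compact Bruhat representation}
The CB representation writes each triangular part, up to a reversal of the indices, as $\mathrm{Left}(\mat C\mat R\mat E)$. The three factors have $O(sn)$ non-zero coefficients, and the operator $\mathrm{Left}$ erases one half of their product. Because of this truncation, the matrix cannot be applied to a vector one factor after the other \citep[\S6.2]{PS18}. One may hope that a true product of three matrices, or of some other bounded number of matrices, reaches the same size.

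\paragraph{Context and motivation}
We know of two kinds of lower bounds relevant to these questions. The first counts parameters and gives $\Omega(sn)$. This is the sense in which \citet{PSV23} call the Bruhat format optimal.

The second uses the connectivity of the graph of the circuit. The prefix sum matrix, which is $1$-quasiseparable, needs a superlinear size at every fixed depth, with an overhead of inverse Ackermann type \citep{DDPW83,CFL83,Pud94}. Constructions with such an overhead are also classical \citep{Yao82,CFL85}. \citet[Remark~B.5]{DGPRR18} point out that this matrix has no factorization of linear size, whatever the number of factors.

Connectivity bounds do not scale with $s$. The requirements on disjoint paths that they use are met by any superconcentrator, and superconcentrators of depth two and size $O(n\log^2n)$ exist \citep{Pip82}. We refer to \citet{KV19} for an account of this barrier. Bounds for matrices with algebraically rich coefficients \citep{SS96,KV19} pass the barrier, but they compare the size of the circuit with the number of independent coefficients, which is $O(sn)$ here. To our knowledge, no bound better than $\Omega(sn)$ was available for $s\ge\log^2n$, even with two factors.

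\paragraph{Contribution}
Write $f^{(k)}$ for the $k$-th iterate of $f$, and define on the positive integers
\[
\varphi_2(x)=2x,\qquad \varphi_3(x)=x^2,\qquad
\varphi_{2i+2}(x)=\varphi_{2i+3}(x)=\varphi_{2i}^{(x)}(1)\quad(i\ge1).
\]
Thus $\varphi_4(x)=2^x$, and $\varphi_6$ is the tower function. Let
\[
\lambda_d(n,s)=\min\{k\ge1:\varphi_d^{(k)}(4s)\ge n\},\qquad
\alpha(n,s)=\min\{i\ge1:\varphi_{2i}(4s)\ge n\}.
\]
Up to an additive constant, $\alpha(n,s)$ is the inverse Ackermann function of \citet{Tar75} at the pair $(sn,n)$.

\begin{theorem}\label{th:main}
There are absolute constants $c,C>0$ such that the following holds for all $1\le s\le n/2$.
\begin{enumerate}
\item[(a)] Over any field, every $n\times n$ $s$-quasiseparable matrix $\mat M$ satisfies
$w_d(\mat M)\le 60\,sn\lambda_d(n,s)+3dn$ for all $d\ge2$.
\item[(b)] If $\K$ is infinite or has at least $n^{C\log n}$ elements, there is an $n\times n$ $s$-quasiseparable matrix over $\K$ whose $d$-factorizations have size at least $c\,(sn\lambda_d(n,s)+dn)$ for all $d\ge2$, even with factors over an extension of $\K$.
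\end{enumerate}
\end{theorem}

Table~\ref{tab} lists the first cases. The logarithm in the RRR representation is necessary for two factors, in the whole range of $s$. The truncation in the CB representation cannot be removed with three factors unless $s$ is polynomially large in $n$. On the other hand, four factors already reach size $O(sn)$ when $s\ge\log n$. The last row of the table is Corollary~\ref{cor:alpha}.

\begin{table}[htbp]
\centering
\begin{tabular}{lll}
\toprule
Factors & Worst case size & Size $O(sn)$ exactly when\\
\midrule
$2$ & $\Theta(sn\log\frac ns)$ & $s=\Omega(n)$\\
$3$ & $\Theta(sn(1+\log\log_{2s}n))$ & $s=n^{\Omega(1)}$\\
$4$ or $5$ & $\Theta(sn(1+\log^*n-\log^*s))$ & $\log^*n-\log^*s=O(1)$\\
any number & $\Theta(n(s+\alpha(n,s)))$ & $\alpha(n,s)=O(s)$\\
\bottomrule
\end{tabular}
\caption{Optimal size of a factorization of an $n\times n$ $s$-quasiseparable matrix, for $1\le s\le n/2$, over a field as in Theorem~\ref{th:main}(b).}\label{tab}
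\end{table}

For two factors we also bound the leading constant, which is $1$ for the RRR representation of a triangular matrix.

\begin{theorem}\label{th:two}
Let $\K$ be infinite, $1\le s\le n/2$ and $\ell=\log\frac ns$. The maximum $W$ of $w_2(\mat L)$ over the $n\times n$ strictly lower triangular $s$-quasiseparable matrices $\mat L$ satisfies
\[
\tfrac12\,sn\ell-O(sn\log(2\ell))\ \le\ W\ \le\ \tfrac{4}{3\log3}\,sn\ell+O(sn),
\]
with absolute implied constants. Here $\frac4{3\log 3}<0.842$.
\end{theorem}

The hard matrices come from the lower triangular part of a generic or random matrix of rank $s$. They are not explicit. Some assumption on the field is needed, since over a fixed finite field every matrix has a $2$-factorization of size $O(n^2/\log n)$ \citep[see][]{JS13,KV19}.

The main difficulty is to gain the factor $s$ at each scale of the classical arguments, and we use two new steps for this. With three factors or more, we add up many conjugates of one factorization under field embeddings that fix a small part of it. The quasiseparable order is multiplied by the number of conjugates, but the rank contributed by the fixed part is not (Lemma~\ref{lem:conj}). With two factors, we adjoin a few random columns to the ground field. Nearly every scalar equation of the factorization then yields an equation between $s\times s$ matrices (Lemma~\ref{lem:pin}). The other ingredients adapt known ideas, which are credited where they are used.

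\paragraph{Outline}
Section~\ref{sec:prelim} collects elementary facts. Section~\ref{sec:upper} derives the upper bounds from the Bruhat representation. Sections~\ref{sec:three} and~\ref{sec:two} prove lower bounds for generators whose coefficients are almost algebraically independent, first for $d\ge3$ and then for $d=2$. Section~\ref{sec:spec} transfers these bounds to matrices over $\K$ and completes the proofs of both theorems.

\paragraph{Notations}
Logarithms are in base $2$, except for $\ln$. We write $|\mat M|$ for the number of non-zero coefficients of $\mat M$, and $\Low(\mat M)$ for its strictly lower triangular part. Its $i$-th row is $\mat M_{i,*}$ and its $j$-th column is $\mat M_{*,j}$. The bracket $[j<i]$ equals $1$ if $j<i$ and $0$ otherwise. The prefix sum matrix $\mat T_n$ is the $n\times n$ matrix with coefficient $[j<i]$ at position $(i,j)$.

\section{Preliminaries}\label{sec:prelim}

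\subsection{Operations on factorizations}

Transposing a matrix, scaling its rows and columns, or bordering it with zeros does not increase $w_d$. For $n\times n$ matrices we also have
\begin{equation}\label{eq:basic}
w_d(\mat M)\le|\mat M|+(d-1)n,\qquad w_d(\mat M+\mat N)\le w_d(\mat M)+w_d(\mat N).
\end{equation}
The first inequality is obtained by appending identity matrices. For the second, place the first factors side by side, stack the last factors, and take direct sums of the others.

\subsection{The Ackermann hierarchy}

\begin{lemma}\label{lem:phi}
The functions $\varphi_d$ are increasing. For integers $x\ge4$, $k\ge1$ and $d\ge2$:
\begin{enumerate}
\item[(a)] $2x\le\varphi_d(x)\le\varphi_{d+1}(x)$, and in particular $\varphi_d(x)\ge x^2$ for $d\ge3$;
\item[(b)] $\varphi_{d+2}(x)\le\varphi_d^{(x)}(x)$;
\item[(c)] if $d\ge4$, then $\varphi_d(x+1)\le\varphi_{d+2}(x)$ and $\varphi_d^{(k)}(x)\le\varphi_{d+2}(x+k)$.
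\end{enumerate}
\end{lemma}

\begin{proof}
For $d\ne3$ we have $\varphi_{d+2}(y)=\varphi_d^{(y)}(1)$. By induction, all the functions are increasing, and $\varphi_d(y)\ge2^y\ge2y$ for $d\ge4$ and $y\ge1$. Item (c) follows from $\varphi_{d+2}(x)=\varphi_d(\varphi_{d+2}(x-1))\ge\varphi_d(2^{x-1})$ and from $x\le\varphi_d^{(x)}(1)$. Item (a) follows from (c) and $2x\le x^2\le2^x$. Item (b) holds by monotonicity if $d\neq3$, and reads $2^x\le x^{2^x}$ if $d=3$.
\end{proof}

\subsection{Algebraic independence}

In Sections~\ref{sec:three} and~\ref{sec:two}, all matrices have their coefficients in an algebraically closed field $\Omega$ of infinite transcendence degree over $\K$. This loses no generality, since every extension of $\K$ lies in such a field. For a subfield $\F$ and a finite family $Z$ of elements of $\Omega$, let $\td_\F(Z)$ be the transcendence degree of $\F(Z)$ over $\F$. A list of matrices stands for the family of all their coefficients.

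\begin{definition}
The defect over $\F$ of a family $Z$ of $N$ elements is $\df_\F(Z)=N-\td_\F(Z)$.
\end{definition}

We will use three facts.
\begin{enumerate}
\item[(D1)] Adjoining $u$ elements to $\F$ increases a defect by at most $u$.
\item[(D2)] The defects of disjoint subfamilies of $Z$ add up to at most $\df_\F(Z)$.
\item[(D3)] An $m\times m$ matrix of rank $m-\kappa$ has defect at least $\kappa^2$.
\end{enumerate}
The first two follow from the additivity of the transcendence degree in towers. The third holds because the Schur complement of a maximal non-singular submatrix is zero, which expresses $\kappa^2$ coefficients rationally in the others.

\section{Constructing sparse factorizations}\label{sec:upper}

\subsection{From the Bruhat representation}

The next lemma is the Bruhat representation of \citet[\S4.2]{PS18}, written with one term for each pivot. We include a short proof, based on Algorithm~\ref{alg:bruhat}.

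\begin{lemma}\label{lem:bruhat}
An $n\times n$ strictly lower triangular $s$-quasiseparable matrix $\mat L$ is a sum of terms $\Low(\mat c_u\mat e_u)$, where the column $\mat c_u$ is supported on $j_u+1..i_u$, the row $\mat e_u$ is supported on $j_u..i_u-1$, $j_u<i_u$, and $\sum_u(i_u-j_u)\le sn$.
\end{lemma}

\begin{algorithm}[htbp]
\caption{Bruhat-Terms}\label{alg:bruhat}
\begin{algorithmic}[1]
\Require $\mat L$, a strictly lower triangular matrix
\Ensure the pairs $(\mat c_u,\mat e_u)$ of Lemma~\ref{lem:bruhat}
\While{$\mat L\neq\mat 0$}
\State $i\leftarrow$ the last non-zero row; $j\leftarrow$ the first index with $\mat L_{i,j}\ne0$
\State $\mat c\leftarrow\mat L_{*,j}/\mat L_{i,j}$; $\mat e\leftarrow\mat L_{i,*}$; output $(\mat c,\mat e)$
\State $\mat L\leftarrow\mat L-\Low(\mat c\mat e)$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{proof}
The supports are as stated, by the choice of $i$ and $j$. Consider the effect of one iteration on the block $\mat L_{k+1..n,1..k}$. If $j\le k<i$, the block contains the pivot $(i,j)$ and undergoes one step of Gaussian elimination, so its rank drops by one. Otherwise it is unchanged. The sum of the ranks of these blocks is initially at most $sn$, and it drops by $i-j$.
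\end{proof}

Each term is a copy of $\mat T_{i_u-j_u+1}$ with scaled rows and columns. The coefficients near the diagonal need not be factored, since those of all the terms fit in a single band matrix. We therefore need partial factorizations of $\mat T_n$.

\subsection{The prefix sum matrix}

\begin{definition}
Fix a number of factors $d$. We say that $x$ reduces to $b$ at rate $r$ if for every $n\le x$ there is an $n\times n$ matrix $\mat B=\Diag(\mat T_{n_1},\mat T_{n_2},\dots)$, with all $n_i\le b$, such that $w_d(\mat T_n-\mat B)\le rn$.
\end{definition}

By \eqref{eq:basic}, reductions can be composed and their rates add up. The next lemma is the usual recursion for prefix sums \citep{Yao82,CFL85}, arranged so that the rate does not depend on $d$.

\begin{lemma}\label{lem:reduce}
With $d\ge2$ factors, $\varphi_d(b)$ reduces to $b$ at rate $13$ for every integer $b\ge\max(d,4)$.
\end{lemma}

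\begin{proof}
For a target $\beta$, there is nothing to do if $n\le\beta$. Otherwise cut $1..n$ into $N=\lceil n/\beta\rceil\le2n/\beta$ intervals of length at most $\beta$, and let $\mat G$ be the $n\times N$ incidence matrix of this partition. Then $|\mat G|=n$ and
\begin{equation}\label{eq:cut}
\mat T_n=\mat B+\mat G\,\mat T_N\mat G^T,
\end{equation}
where $\mat B$ has the required form. If $d=2$, take $\beta=b$. Then $N=2$, and the last term is a rectangle of ones, which has a $2$-factorization of size $n$.

If $d\ge3$, $\beta\ge d$ and $n\le\beta^2$, then $N\le\beta$ and $w_{d-2}(\mat T_N)\le N^2/2+dN\le3n$. Hence $\beta^2$ reduces to $\beta$ at rate $5$. This settles $d=3$.

Let $d\ge4$ and argue by induction. By Lemma~\ref{lem:phi}(b), $\varphi_d(b)$ reduces to $b$ at rate $13b$ with $d-2$ factors. Applying \eqref{eq:basic} to the block diagonal remainder gives $w_{d-2}(\mat T_N)\le15bN$ for all $N\le\varphi_d(b)$. Now use \eqref{eq:cut} with $\beta=b^4$. With $d$ factors, $\varphi_d(b)$ reduces to $b^4$ at rate $2+30/b^3\le3$. The reductions from $b^4$ to $b^2$ and from $b^2$ to $b$ add $5$ each.
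\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Let $b=\max(4s,d)$ and $k=\lambda_d(n,s)$. Since $n\le\varphi_d^{(k)}(b)$, the integer $n$ reduces to $b$ at rate $13k$. Apply Lemma~\ref{lem:bruhat} to $\Low(\mat M)$ and to $\Low(\mat M^T)$. The dimensions $i_u-j_u+1$ of all the terms add up to at most $4sn$, so reducing all of them costs at most $52snk$. The remainders and the diagonal of $\mat M$ sum to a matrix supported on $|i-j|<b$. By \eqref{eq:basic}, this matrix costs at most $2bn+dn\le8sn+3dn$.
\end{proof}

\subsection{A smaller constant for two factors}

We replace the binary splitting of the RRR representation by a ternary one with signs. Signed digits were used for prefix sums, with another measure of cost, by \citet{APST24}.

\begin{proposition}\label{prop:ternary}
Over any field, for $1\le s\le n/2$, an $n\times n$ strictly lower triangular $s$-quasiseparable matrix $\mat L$ satisfies $w_2(\mat L)\le\frac43sn\log_3\frac ns+O(sn)$.
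\end{proposition}

\begin{proof}
Take one term of Lemma~\ref{lem:bruhat} and let $\nu=i_u-j_u$. Up to scaling and a shift of the indices, it is the matrix $([y\le x])_{1\le x,y\le\nu}$. Let $x_l$ be the multiple of $3^l$ nearest to $x$, and let $h=\lfloor\log_3s\rfloor$. Since $x_l=0$ when $3^l>2\nu$,
\[
[y\le x]=\bigl([y\le x]-[y\le x_h]\bigr)+\sum_{l\ge h,\ 3^l\le2\nu}\bigl([y\le x_l]-[y\le x_{l+1}]\bigr).
\]
The first difference vanishes for $|x-y|>s$. Over all the terms, these differences form a band matrix, of cost $O(sn)$.

We have $x_l-x_{l+1}\in\{0,\pm3^l\}$. Thus level $l$ consists of at most two constant rectangles, with sides at most $3^l$, for each value of $x_{l+1}$. There are at most $\nu/3^{l+1}+3/2$ such values, so the level costs at most $4\nu/3+6\cdot3^l$. There are at most $\log_3\frac ns+3$ levels, and their total cost is at most $\frac43\nu\log_3\frac ns+22\nu$. Finally, the values of $\nu$ add up to at most $sn$.
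\end{proof}

\section{A lower bound for three factors or more}\label{sec:three}

If $\mat P$ is $n\times s$ and $\mat Q$ is $s\times n$, then $\Low(\mat P\mat Q)$ is $s$-quasiseparable. We call $(\mat P,\mat Q)$ a generator of order $s$.

\begin{theorem}\label{th:lower3}
Let $(\mat P,\mat Q)$ be a generator of order $1\le s\le n/2$ with $\df_\K(\mat P,\mat Q)\le sn/50$. For $d\ge3$, every $d$-factorization of $\Low(\mat P\mat Q)$ has size at least $sn\lambda_d(n,s)/1060$.
\end{theorem}

\subsection{Rigidity}

We first show that $\Low(\mat P\mat Q)$ is not the sum of a matrix of low rank and a matrix with few parameters. This is a form of the rigidity of \citet{Val77}. A matrix of rank $\rho$ has about $2\rho n$ parameters, which is too many for a direct count. The point of the lemma is that, for a generator of order $m$, only $2\rho m$ of them matter.

\begin{lemma}\label{lem:rigid}
Let $\F\subseteq\Omega$ be a field and $(\mat P,\mat Q)$ a generator of order $m\ge1$ with $\df_\F(\mat P,\mat Q)\le\gamma mn$. If $\Low(\mat P\mat Q)=\mat H+\mat S$, then
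\[
1\le\gamma+\sqrt\gamma+\frac{\td_\F(\mat S)}{mn}+\frac{2\rank\mat H+m}{n}.
\]
\end{lemma}

\begin{proof}
We may assume $m<n$. Let $\rho=\rank\mat H$, let $\mathcal V$ be the row space of $\mat H$, and let $I$ index $\rho$ rows that span it. Let $\mat Q^{<i}$ be $\mat Q$ with its columns $i..n$ replaced by zeros, so that
\[
\mat H_{i,*}=\mat P_{i,*}\mat Q^{<i}-\mat S_{i,*}.
\]
Let $\F'$ be generated over $\F$ by $\mat Q$, $\mat S$ and the rows of $\mat P$ indexed by $I$. Then $\mathcal V$ has a basis with coefficients in $\F'$. The row $\mat P_{i,*}$ lies in the affine space $\{\mat p:\mat p\mat Q^{<i}-\mat S_{i,*}\in\mathcal V\}$, which is defined over $\F'$ and has direction
\[
\mathcal V_i=\{\mat p\in\Omega^{1\times m}:\mat p\mat Q^{<i}\in\mathcal V\}.
\]
Hence $\td_{\F'}(\mat P_{i,*})\le\dim\mathcal V_i$, and
\begin{equation}\label{eq:count}
(2-\gamma)mn\le\td_\F(\mat P,\mat Q)\le mn+\td_\F(\mat S)+\rho m+\sum_{i=1}^n\dim\mathcal V_i.
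\end{equation}

For $i>m$, let $m-\kappa_i$ be the rank of the square block $\mat Q_{*,i-m..i-1}$. Choose a subspace $\mathcal V_i'\subseteq\mathcal V_i$, of dimension at least $\dim\mathcal V_i-\kappa_i$, on which multiplication by this block is injective. Let $i>m$ range over one residue class modulo $m$. The map
\[
\bigoplus_i\mathcal V'_i\longrightarrow\mathcal V,\qquad(\mat p_i)\longmapsto\sum_i\mat p_i\mat Q^{<i}
\]
is injective. Indeed, if $i$ is the largest index with $\mat p_i\ne0$, then its term is non-zero on the columns $i-m..i-1$, where all the other terms vanish. Thus $\sum_i(\dim\mathcal V_i-\kappa_i)\le\rho$ in each class. The square blocks of one class are disjoint, so (D2) and (D3) give $\sum_i\kappa_i^2\le\gamma mn$ in each class.

Summing over the $m$ classes and using the Cauchy--Schwarz inequality gives $\sum_{i>m}\kappa_i\le\sqrt\gamma\,mn$. The indices $i\le m$ contribute at most $m^2$ to the sum in \eqref{eq:count}. This sum is therefore at most $m^2+\rho m+\sqrt\gamma\,mn$, which proves the lemma.
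\end{proof}

\begin{corollary}\label{cor:trivial}
If $(\mat P,\mat Q)$ has order $1\le s\le n/2$ and $\df_\K(\mat P,\mat Q)\le sn/50$, then every factorization of $\Low(\mat P\mat Q)$ has size at least $sn/3$.
\end{corollary}

\begin{proof}
Take $\mat H=\mat 0$. The size is at least $\td_\K(\mat S)\ge(\frac12-\frac1{50}-\frac1{\sqrt{50}})sn\ge sn/3$.
\end{proof}

\subsection{Summing conjugates}

Lemma~\ref{lem:rigid} with $m=s$ says nothing about a matrix $\mat S$ with more than $sn$ free coefficients. The next lemma allows $\mat S$ to be $t$ times denser, provided that the rank of $\mat H$ is $t$ times smaller. It also allows further terms whose rank is a constant fraction of $n$, whatever $t$ is.

\begin{lemma}\label{lem:conj}
Let $(\mat P,\mat Q)$ be a generator of order $s$, and suppose that
\begin{equation}\label{eq:six}
\Low(\mat P\mat Q)=\mat H+\mat S+\mat R+\mat C+\mat X\mat U+\mat V\mat Y.
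\end{equation}
Assume $\df_\K(\mat P,\mat Q)+|\mat X|+|\mat Y|\le\gamma sn$. Let $r$ be the sum of $\rank\mat X$, $\rank\mat Y$, the number of non-zero rows of $\mat R$ and the number of non-zero columns of $\mat C$. Then, for every integer $t\ge1$,
\[
1\le\gamma+\sqrt\gamma+\frac{|\mat S|}{tsn}+\frac{2(t\rank\mat H+r)+ts}{n}.
\]
\end{lemma}

\begin{proof}
Let $\F=\K(\mat X,\mat Y)$. By (D1), $\df_\F(\mat P,\mat Q)\le\gamma sn$. Let $\mathbb E$ be generated over $\F$ by $\mat P$, $\mat Q$ and all the matrices on the right of \eqref{eq:six}. Choose a maximal subfamily of the coefficients of $(\mat P,\mat Q)$ that is algebraically independent over $\F$, and extend it to a transcendence basis of $\mathbb E$ over $\F$. Send this basis to $t$ disjoint parts of a family in $\Omega$ that is algebraically independent over $\F$. Since $\Omega$ is algebraically closed, these maps extend to $\F$-embeddings $\tau_1,\dots,\tau_t:\mathbb E\to\Omega$. Set
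\[
\mat P^*=\begin{bmatrix}\tau_1\mat P&\cdots&\tau_t\mat P\end{bmatrix},\qquad
\mat Q^*=\begin{bmatrix}\tau_1\mat Q\\ \vdots\\ \tau_t\mat Q\end{bmatrix}.
\]
This is a generator of order $m=ts$, and $\df_\F(\mat P^*,\mat Q^*)\le\gamma mn$ by construction. The embeddings fix $\mat X$ and $\mat Y$. Summing the images of \eqref{eq:six} thus gives $\Low(\mat P^*\mat Q^*)=\mat H^*+\mat S^*$, where $\mat S^*=\sum_l\tau_l\mat S$ and
\[
\mat H^*=\sum_l\tau_l\mat H+\sum_l\tau_l\mat R+\sum_l\tau_l\mat C
+\mat X\Bigl(\sum_l\tau_l\mat U\Bigr)+\Bigl(\sum_l\tau_l\mat V\Bigr)\mat Y.
\]
Embeddings preserve ranks and supports. Hence $\rank\mat H^*\le t\rank\mat H+r$ and $\td_\F(\mat S^*)\le|\mat S^*|\le|\mat S|$. We conclude by Lemma~\ref{lem:rigid}.
\end{proof}

\subsection{Splitting a sparse product}

We now show that every sparse product has a decomposition of the form \eqref{eq:six}. This is a matrix version of the classification of vertices by degree used by \citet{DDPW83}, \citet{Pud94} and \citet{RS03}. In those arguments, the inputs and outputs adjacent to vertices of intermediate degree can be discarded. For large $s$ this could discard all of them, so we keep their contribution as the terms $\mat X\mat U$ and $\mat V\mat Y$.

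\begin{definition}
Fix $W>0$. A matrix is $(a,t)$-split if it equals $\mat H+\mat S+\mat R+\mat C$, where $\rank\mat H\le W/(at)$, $|\mat S|\le Wt/a$, $\mat R$ has at most $W/a$ non-zero rows, and $\mat C$ has at most $W/a$ non-zero columns.
\end{definition}

Define $g_1(a)=a$ and, for odd $d\ge3$,
\[
\psi_d(a)=a^3g_{d-2}(a^3),\qquad g_d(a)=\psi_d^{(2a)}(2a).
\]

\begin{lemma}\label{lem:split}
Let $d$ be odd, and let $\mat M$ be a rectangular matrix with a $d$-factorization of size at most $W$. Let $a\ge2$ and $k\ge1$ be integers.
\begin{enumerate}
\item[(a)] $\mat M$ is $(a,t)$-split for some integer $1\le t\le g_d(a)$.
\item[(b)] If $d\ge3$, then $\mat M=\mat M_0+\mat X\mat U+\mat V\mat Y$, where $\mat M_0$ is $(a,t)$-split for some integer $1\le t\le\psi_d^{(k)}(a)$, and
\[
|\mat X|+|\mat Y|\le W/k,\qquad\rank\mat X+\rank\mat Y\le W/a.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $d=1$, take $t=a$ and $\mat S=\mat M$. Let $d\ge3$, assume (a) for $d-2$, and write $\mat M=\mat F_1\mat N\mat F_d$. Call a column of $\mat F_1$ or a row of $\mat F_d$ a line, and call its number of non-zero coefficients its weight. Set $a_j=\psi_d^{(j)}(a)$. For some $0\le j<k$, the lines of weight in $(a_j,a_{j+1}]$ have total weight at most $W/k$. Let $u=a_j\ge a$, and write
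\[
\mat F_1=\mat X_0+\mat X+\mat X_\infty,\qquad\mat F_d=\mat Y_0+\mat Y+\mat Y_\infty,
\]
where the three parts hold the lines of weight at most $u$, in $(u,a_{j+1}]$, and above $a_{j+1}$ respectively. The matrices $\mat X$ and $\mat Y$ together have at most $W/u$ non-zero lines, so they satisfy both bounds in (b). We have $\mat M=\mat M_0+\mat X(\mat N\mat F_d)+(\mat X_0\mat N)\mat Y$ with
\[
\mat M_0=\mat X_0\mat N\mat Y_0+\mat H_\infty,\qquad
\mat H_\infty=\mat X_\infty\mat N\mat F_d+\mat X_0\mat N\mat Y_\infty.
\]

By induction, $\mat N=\mat H+\mat S+\mat R+\mat C$ is $(u^3,t)$-split with $t\le g_{d-2}(u^3)$. Thus $u^3t\le a_{j+1}\le a_k$. At most $W/a_{j+1}$ lines have weight above $a_{j+1}$, so
\[
\rank(\mat X_0\mat H\mat Y_0+\mat H_\infty)\le\frac{2W}{u^3t}\le\frac W{at}.
\]
The lines of $\mat X_0$ and $\mat Y_0$ have weight at most $u$. Therefore $|\mat X_0\mat S\mat Y_0|\le u^2|\mat S|\le Wt/a$. For the same reason $\mat X_0\mat R\mat Y_0$ has at most $u\cdot W/u^3\le W/a$ non-zero rows, and $\mat X_0\mat C\mat Y_0$ has at most $W/a$ non-zero columns. This proves (b).

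For (a), apply (b) with both $a$ and $k$ replaced by $2a$. The matrix $\mat X\mat U$ has at most $|\mat X|\le W/(2a)$ non-zero rows, and $\mat V\mat Y$ has at most $W/(2a)$ non-zero columns. Add them to the last two parts of the splitting of $\mat M_0$.
\end{proof}

\begin{lemma}\label{lem:growth}
For odd $d\ge3$ and integers $a\ge4$, we have $\psi_d(a)\le\varphi_d^{(4)}(a)$.
\end{lemma}

\begin{proof}
First, $\psi_3(a)=a^6\le a^{16}$. Put $y=2a^3$, so that $\psi_{d+2}(a)\le y\,\psi_d^{(y)}(y)$ and $5y+1\le2^{2^a}$. Then
\[
\psi_5(a)\le y^{6^y+1}\le2^{2^{4y}}\le\varphi_5^{(4)}(a).
\]
For $d\ge5$, induction and Lemma~\ref{lem:phi} give
\[
\psi_{d+2}(a)\le y\,\varphi_d^{(4y)}(y)\le\varphi_d^{(4y+1)}(y)\le\varphi_{d+2}(5y+1)\le\varphi_{d+2}^{(3)}(a).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower3}]
Let $W=\eta sn$ be the size of the factorization. Corollary~\ref{cor:trivial} gives $\eta\ge1/3$.

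Suppose that $d$ is odd. Apply Lemma~\ref{lem:split}(b) with $k=\lceil50\eta\rceil$ and $a=4sk$. We obtain an integer $t$ and a decomposition \eqref{eq:six} with
\[
|\mat X|+|\mat Y|\le\frac{sn}{50},\qquad
\frac{|\mat S|}{tsn}\le\frac\eta a\le\frac1{200},\qquad
t\rank\mat H+r\le\frac{4W}a\le\frac n{50}.
\]
Lemma~\ref{lem:conj}, with $\gamma=1/25$, yields
\[
1\le\frac1{25}+\frac15+\frac1{200}+\frac1{25}+\frac{ts}n.
\]
Hence $n\le2st\le at$. By Lemma~\ref{lem:growth}, both $a$ and $t$ are at most $x=\varphi_d^{(4k)}(a)$, so $n\le x^2\le\varphi_d^{(4k+1)}(a)$. Moreover $a\le2^{k-1}\cdot4s\le\varphi_d^{(k-1)}(4s)$. Therefore
\[
\lambda_d(n,s)\le5k\le250\eta+5\le265\eta.
\]

If $d\ge4$ is even, append an identity factor. The new size is $W+n\le4W$, and $\lambda_{d+1}=\lambda_d$.
\end{proof}

\section{A lower bound for two factors}\label{sec:two}

With two factors, every doubling of the scale has to contribute $\Omega(sn)$. The thresholds of Section~\ref{sec:three} are too far apart for this, and we use a different argument.

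\begin{theorem}\label{th:lower2}
Let $(\mat P,\mat Q)$ be a generator of order $1\le s\le n/2$ with $\df_\K(\mat P,\mat Q)\le\gamma sn$, and let $\ell=\log\frac ns$. Every $2$-factorization of $\Low(\mat P\mat Q)$ has size at least $(\frac12-\gamma)sn\ell-O(sn\log(2\ell))$, with an absolute implied constant.
\end{theorem}

Throughout this section, $\Low(\mat P\mat Q)=\mat X\mat Y$ and $W=|\mat X|+|\mat Y|$. Linear forms are applied to vectors coefficient by coefficient.

\subsection{Separating rows from columns}

We would like to apply one linear form to row $i$ and another to column $j$ in the equation $\mat X_{i,*}\mat Y_{*,j}=[j<i]\,\mat P_{i,*}\mat Q_{*,j}$. This is not valid in general, because every coefficient of $\mat X$ and $\mat Y$ may depend on the whole generator. It becomes valid for most pairs once a few columns are treated as constants. The idea is analogous to conditioning on a few random variables to remove correlations \citep{Mon08,RT12}. The count of exceptions is the sampling argument of \citet{KKT95}, applied to vectors instead of edges.

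\begin{lemma}\label{lem:pin}
For every $0<p\le1$ there are a field $\K\subseteq\F\subseteq\Omega$ and a set $\mathcal E$ of pairs $(i,j)$ with
\[
\df_\F(\mat P,\mat Q)\le\gamma sn+2p(W+sn),\qquad\#\mathcal E\le2(W+sn)/p,
\]
such that, for all $(i,j)\notin\mathcal E$ and all $\F$-linear forms $f,g:\Omega\to\F$,
\begin{equation}\label{eq:forms}
f(\mat X_{i,*})\,g(\mat Y_{*,j})=[j<i]\,f(\mat P_{i,*})\,g(\mat Q_{*,j}).
\end{equation}
\end{lemma}

\begin{proof}
Let $Z_i$ be the support of $\mat X_{i,*}$, and set
\[
\mat u_i=\begin{bmatrix}\mat X_{i,Z_i}&-\mat P_{i,*}\end{bmatrix},\qquad
\mat v_{ij}=\begin{bmatrix}\mat Y_{Z_i,j}\\ {}[j<i]\,\mat Q_{*,j}\end{bmatrix}.
\]
These vectors have dimension $\#Z_i+s$, and $\mat u_i\mat v_{ij}=0$ for all $i,j$. Put each column index in a set $J$ independently with probability $p$. Let $\mathcal E$ be the set of pairs $(i,j)$ such that $\mat v_{ij}$ is not in the $\Omega$-span of the $\mat v_{ij'}$ with $j'\in J$ and $j'<j$.

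For fixed $i$, the vectors $\mat v_{ij}$ with $(i,j)\in\mathcal E$ and $j\in J$ are linearly independent, so there are at most $\#Z_i+s$ of them. The events $(i,j)\in\mathcal E$ and $j\in J$ are independent. Summing over $i$, the expectation of $\#\mathcal E$ is at most $(W+sn)/p$. The expectation of $|\mat Y_{*,J}|+|\mat Q_{*,J}|$ is at most $p(W+sn)$. Divide each of these two quantities by the bound on its expectation, and fix a set $J$ for which the two ratios add up to at most $2$. Let $\F=\K(\mat Y_{*,J},\mat Q_{*,J})$. Both inequalities of the lemma hold, the first by (D1).

For $j'\in J$, the vector $\mat v_{ij'}$ has coefficients in $\F$, so $f(\mat u_i)\mat v_{ij'}=f(\mat u_i\mat v_{ij'})=0$. Taking linear combinations gives $f(\mat u_i)\mat v_{ij}=0$ for all $(i,j)\notin\mathcal E$. Since $f(\mat u_i)$ has coefficients in $\F$, applying $g$ gives $f(\mat u_i)g(\mat v_{ij})=0$, which is \eqref{eq:forms}.
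\end{proof}

\subsection{Sampling at every scale}

We now select random rows and columns, and sum the resulting inequalities over all densities, as is done for graphs of depth two \citep{Pip82,Pud94}. Because of Lemma~\ref{lem:pin}, a selected row can contribute about $s$ to the rank instead of $1$. Let $x_k=|\mat X_{*,k}|$ and $y_k=|\mat Y_{k,*}|$.

\begin{lemma}\label{lem:sample}
Let $\F$ and $\mathcal E$ be as in Lemma~\ref{lem:pin}, and let $\Delta=\df_\F(\mat P,\mat Q)$. For every $0<\theta<1$,
\[
s\Bigl(\frac{n\theta}2-1\Bigr)-\theta\Delta-s\theta^2\,\#\mathcal E\ \le\
\sum_k\bigl(1-(1-\theta)^{x_k}\bigr)\bigl(1-(1-\theta)^{y_k}\bigr).
\]
\end{lemma}

\begin{proof}
Let $\delta_i=\df_\F(\mat P_{i,*})$ and $\delta'_j=\df_\F(\mat Q_{*,j})$. By (D2), all these defects add up to at most $\Delta$. The coefficients of $\mat P_{i,*}$ span an $\F$-vector space of dimension at least $s-\delta_i$. We can therefore choose $\F$-linear forms $f_{i,1},\dots,f_{i,s}$ such that the $s\times s$ matrix $\tilde{\mat P}_i$ with rows $f_{i,u}(\mat P_{i,*})$ has rank at least $s-\delta_i$. Let $\tilde{\mat X}_i$ be the matrix with rows $f_{i,u}(\mat X_{i,*})$. Its column $k$ is zero whenever $\mat X_{i,k}=0$. Define $\tilde{\mat Q}_j$ and $\tilde{\mat Y}_j$ in the same way, by columns. Equation~\eqref{eq:forms} gives
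\begin{equation}\label{eq:blocks}
\tilde{\mat X}_i\tilde{\mat Y}_j=[j<i]\,\tilde{\mat P}_i\tilde{\mat Q}_j\qquad\text{for }(i,j)\notin\mathcal E.
\end{equation}

Choose independent random sets $I,I'\subseteq1..n$, each index being included in each set independently with probability $\theta$. Consider the block matrix
\[
\mat B=\bigl([j<i]\,\tilde{\mat P}_i\tilde{\mat Q}_j\bigr)_{i\in I,\,j\in I'}.
\]
By \eqref{eq:blocks}, its rank is at most $s\,\#(\mathcal E\cap(I\times I'))$ plus the number of indices $k$ such that $\mat X_{I,k}\neq0$ and $\mat Y_{k,I'}\ne0$. The expectation of this bound is $s\theta^2\,\#\mathcal E$ plus the sum in the statement.

For a lower bound on the rank, call $(i,j)\in I\times I'$ adjacent if $j<i$ and no element of $I\cup I'$ lies strictly between $j$ and $i$. The adjacent pairs can be ordered so that $j_1<i_1\le j_2<i_2\le\cdots$. They select a block triangular submatrix of $\mat B$. By Sylvester's inequality, its diagonal blocks have rank at least $s-\delta_{i_u}-\delta'_{j_u}$. The expected sum of the defects involved is at most $\theta\Delta$. The expected number of adjacent pairs is
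\[
\sum_{h=1}^{n-1}(n-h)\theta^2(1-\theta)^{2h-2}\ \ge\ \frac{n\theta}{2-\theta}-\frac1{(2-\theta)^2}\ \ge\ \frac{n\theta}2-1,
\]
where the first inequality comes from extending the sum to all $h\ge1$. Hence the expected rank of $\mat B$ is at least $s(n\theta/2-1)-\theta\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower2}]
We may assume $\gamma\le1/2$, $\ell\ge10$ and $W\le sn\ell$. Take $p=\ell^{-2}$ in Lemma~\ref{lem:pin}, so that
\[
\Delta\le(\gamma+4/\ell)sn,\qquad\#\mathcal E\le4sn\ell^3.
\]
Apply Lemma~\ref{lem:sample} with $\theta=1-e^{-\xi}$, where $\xi>0$, and note that $\xi-\xi^2/2\le\theta\le\xi$. Set $z_k=(x_k+y_k)/2$. The function $x\mapsto1-e^{-\xi x}$ is log-concave, so
\[
\Bigl(\frac{sn}2-\Delta\Bigr)\xi-s-\Bigl(\frac{sn}4+s\,\#\mathcal E\Bigr)\xi^2\ \le\ \sum_k(1-e^{-\xi z_k})^2.
\]
Divide by $\xi^2$ and integrate from $1/n$ to $1/(s\ell^3)$. This interval is not empty, since $\ell^3\le2^\ell=n/s$. An integration by parts gives
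\[
\int_0^\infty\frac{(1-e^{-\xi z})^2}{\xi^2}\,d\xi=2z\int_0^\infty\frac{e^{-\xi z}-e^{-2\xi z}}\xi\,d\xi=2z\ln2,
\]
so the right-hand side contributes at most $W\ln2$. On the left, the last two terms subtract at most $sn$ and $5sn$. Therefore
\[
W\ \ge\ \Bigl(\frac12-\gamma-\frac4\ell\Bigr)sn\,(\ell-3\log\ell)-\frac{6sn}{\ln2}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:generic}
There is an absolute constant $0<c_0\le1$ such that, if $(\mat P,\mat Q)$ has order $1\le s\le n/2$ and $\df_\K(\mat P,\mat Q)\le sn/50$, then for all $d\ge2$ every $d$-factorization of $\Low(\mat P\mat Q)$ has size at least $c_0\,sn\lambda_d(n,s)$.
\end{corollary}

\begin{proof}
For $d\ge3$ this is Theorem~\ref{th:lower3}. For $d=2$ we have $\lambda_2(n,s)\le\ell$. Use Theorem~\ref{th:lower2} when $\ell$ exceeds a suitable absolute constant, and Corollary~\ref{cor:trivial} otherwise.
\end{proof}

\section{Hard matrices over the ground field}\label{sec:spec}

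\subsection{Random generators}

Corollary~\ref{cor:generic} tolerates a defect proportional to $sn$. The generators that admit a small factorization therefore lie in a set of large codimension, which lets us work in finite fields of moderate size. We use the following standard bounds. The degree of an algebraic set is the sum of the degrees of its irreducible components.

\begin{property}[{\citealp{HS82,Hei83}}]\label{prop:degree}
In affine space of dimension $\nu$ over an algebraically closed field:
\begin{enumerate}
\item[(a)] a set defined by any number of equations of degree at most $D\geq1$ has degree at most $D^\nu$;
\item[(b)] the closure of a linear projection of an algebraic set has degree at most that of the set;
\item[(c)] an algebraic set of dimension $e$ and degree $\delta$ has at most $\delta q^e$ points with all their coordinates in a given set of $q$ elements.
\end{enumerate}
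\end{property}

\begin{theorem}\label{th:random}
Let $1\le s\le n/2$ and $1\le\mu\le n$, and let $\Sigma\subseteq\K$ be a finite set with $q\ge n^{2500\mu}$ elements. Draw the coefficients of a generator $(\mat P,\mat Q)$ of order $s$ independently and uniformly from $\Sigma$. With probability at least $1-2^{-sn}$, for all $d\ge2$, every $d$-factorization of $\Low(\mat P\mat Q)$ over any extension of $\K$ has size at least $c_0\,sn\min(\mu,\lambda_d(n,s))$.
\end{theorem}

\begin{proof}
Let $N=\lceil\mu sn\rceil$, so that $sn\le N\le\min(n^3,2\mu sn)$. Suppose that a factorization violates the bound. By the Nullstellensatz, we may take its factors over the algebraic closure $\overline\K$. We may assume $d\le N$: if the product is non-zero then so is each factor, and otherwise we can take $d=2$. After deleting unused inner indices and padding with zeros, we may assume that all inner dimensions equal $N$.

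A pattern consists of such a $d$ and of a set of fewer than $c_0\,sn\min(\mu,\lambda_d(n,s))$ positions in the factors. There are at most $N(N^3+1)^N\le N^{5N}$ patterns. For each of them, consider the algebraic set over $\overline\K$ defined by
\[
\Low(\mat P\mat Q)=\mat F_1\cdots\mat F_d.
\]
The unknowns are $\mat P$, $\mat Q$ and the coefficients at the positions of the pattern, all other coefficients being zero. There are at most $3N$ unknowns and the equations have degree at most $N$. This set thus has degree at most $N^{3N}$.

The generic point of any of its components is a generator together with a factorization of size less than $c_0\,sn\lambda_d(n,s)$. By Corollary~\ref{cor:generic}, applied over $\overline\K$, this generator has defect greater than $sn/50$. Hence the closure of the projection onto the coordinates $(\mat P,\mat Q)$ has dimension less than $2sn-sn/50$. By Property~\ref{prop:degree}, the probability of lying in the projection for some pattern is at most
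\[
N^{8N}q^{-sn/50}\le n^{48\mu sn}\,n^{-50\mu sn}\le2^{-sn}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Take $C=2500$ and $\mu=\log n$, which is at least $\lambda_d(n,s)$ for all $d\ge2$. Choose a generator satisfying the conclusion of Theorem~\ref{th:random}, and let $\mat M=\mat I_n+\Low(\mat P\mat Q)$. Consider a $d$-factorization of $\mat M$ of size $W$. Every factor has rank at least $n$, so $W\ge dn$. By \eqref{eq:basic}, $\mat M-\mat I_n$ has a $d$-factorization of size at most $W+dn\le2W$. Thus $W\ge c_0\,sn\lambda_d(n,s)/2$, and we can take $c=c_0/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
The upper bound is Proposition~\ref{prop:ternary}. For the lower bound, consider the patterns with two factors that have fewer positions than the bound of Theorem~\ref{th:lower2} for $\gamma=0$. As above, finitely many patterns suffice. For each of them, the projection onto $(\mat P,\mat Q)$ lies in a proper algebraic subset of $\overline\K^{2sn}$, since otherwise a generic point would contradict Theorem~\ref{th:lower2}. As $\K$ is infinite, some point of $\K^{2sn}$ avoids all these subsets.
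\end{proof}

\subsection{An arbitrary number of factors}

\begin{corollary}\label{cor:alpha}
Let $1\le s\le n/2$, let $\K$ be as in Theorem~\ref{th:main}(b), and write $\alpha=\alpha(n,s)$.
\begin{enumerate}
\item[(a)] The maximum of $\min_{d\ge2}w_d(\mat M)$ over the $n\times n$ $s$-quasiseparable matrices is $\Theta(n(s+\alpha))$. This size is reached with $2\alpha$ factors.
\item[(b)] For $\kappa\ge1$, any factorization of size at most $\kappa sn$ of the matrix of Theorem~\ref{th:main}(b), with $d\geq2$ factors, has $d\ge2\alpha-O(\kappa)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $\lambda_{2\alpha}(n,s)=1$, the upper bound in (a) follows from Theorem~\ref{th:main}(a). For $d\ge2$, put $k=\lambda_d(n,s)$ and $i=\lfloor d/2\rfloor+1$. Lemma~\ref{lem:phi} gives
\[
n\le\varphi_{2i}^{(k)}(4s)\le\varphi_{2i+2}(4s+k)\le\varphi_{2(i+1+k)}(4s),
\]
so $\alpha\le d/2+2+k$. It follows that $sk+d\ge(s+\alpha)/2$, and Theorem~\ref{th:main}(b) gives the lower bound in (a). In (b), the same theorem gives $k\le\kappa/c$, hence $d\ge2\alpha-4-2\kappa/c$.
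\end{proof}

Two questions are left open. The first is the exact leading constant for two factors, which Theorem~\ref{th:two} places between $1/2$ and $0.842$. The second is the optimal size over small fields. The upper bounds remain valid there, but the positions of the non-zero coefficients can carry more information than their values, and the count in Theorem~\ref{th:random} no longer applies.

\end{document}
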